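\documentclass[11pt]{article}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\err}{\mathcal{O}(n^{-1/2})}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\At}{\widetilde{A}}

\title{A Short Proof of the Implicit Bias of Linear RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emami, Sahraee-Ardakan, Pandit, Rangan and Fletcher showed that a wide, randomly
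initialized linear recurrent neural network (RNN) trains like a weighted
one-dimensional convolution, and that the weights favor short memory. Their proof
combines a state evolution analysis, obtained by repeated Gaussian conditioning,
with a quoted theorem on training in the kernel regime. We give a short proof that
needs neither. Weight sharing is handled by resampling a single column of the
recurrent matrix. The product rule then shows that the gradients of the impulse
response coefficients are asymptotically orthogonal, and one induction compares the
two training trajectories. The only input from random matrix theory is the standard
bound on the norm of a Gaussian matrix. The equivalence is obtained almost surely,
uniformly over all training steps, and without assuming that the kernel is positive
definite.
\end{abstract}

\section{Introduction}

A linear RNN with enough hidden units can represent every causal convolution of a
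given length. Gradient descent, however, does not reach all of these convolutions
equally fast. Emami et al.\ \cite{emami} made this precise in the limit of infinite
width. They identified the neural tangent kernel (NTK) of the RNN with that of a
convolutional model in which lag $j$ has an explicit weight $\rho_j$. For a stable
initialization the weights decay geometrically, so long lags are learned slowly.

The difficulty in proving this is that one random matrix acts at every time step,
and is therefore dependent on the vectors it multiplies. In \cite{emami}, the
matrix is conditioned on all of its earlier outputs. The conditional law is
expressed through pseudo-inverses, and the joint empirical distribution of the
hidden states and their perturbations is followed through state evolution
equations. The passage from the kernel to training is then quoted from
\cite{lee,alemohammad}.

This paper rests on two observations. First, the theorem does not require the
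distribution of the hidden states. It requires only the inner products among the
vectors $\xi,A\xi,A^2\xi,\ldots$, for a Gaussian matrix $A$ and an independent
Gaussian vector $\xi$. Second, applying $A$ to the first basis vector returns its
first column, a Gaussian vector that is independent of the other columns. Up to a
small error, this is the original problem with each power reduced by one.

\paragraph*{Main Contributions:}
\begin{itemize}
\item We prove the Gaussian limit and the almost sure NTK limit of
\cite[Theorem~3.3]{emami} from the resampling step above and the product rule.
There is no conditioning on past iterates, no state evolution, and no counting of
paths.
\item We prove directly that the RNN and the scaled convolutional model stay close
throughout training. The result quoted for this purpose in
\cite[Proposition~3.1]{emami} assumes a positive definite kernel, which fails here
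as soon as there are more training sequences than input channels. Our proof covers
every finite data set.
\item We deduce the implicit bias bound of \cite[Theorem~4.1]{emami},
simultaneously for all training steps.
\end{itemize}

\paragraph*{Prior Work}
The NTK was introduced in \cite{jacot}. The limit kernel, the equivalent
convolutional model and the bias bound proved here are those of \cite{emami}, whose
conditioning method follows \cite{bayati}. The kernel of an RNN can also be derived
from the master theorems for tensor programs \cite{yang19,yang20,alemohammad}. That
approach was extended to training in \cite{yanglittwin}, and recently given rates,
for bounded training time, in \cite{mosig}. These works cover non-linear networks
and also rely on Gaussian conditioning.

The near-orthogonality of $\xi,A\xi,A^2\xi,\ldots$ is a known phenomenon, and we do
not claim its statement as new. The closest argument we know is the Householder
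reduction of a Gaussian matrix to tridiagonal or Hessenberg form; see
\cite{trotter}, \cite[Section~4]{chen}, and the discussion of orbit geometry in
\cite{tsirelson}. We take the use of rotation invariance from there. In place of
the sequence of reflections and the law of the reduced matrix, we use one rank-one
identity, an instance of the familiar leave-one-out device. Related results for
deep linear networks are proved by the method of moments in \cite{chizat22}. The
validity of the infinite-width limit over long linear recurrences is studied in
\cite{seleznova}; here the horizon is fixed, as in \cite{emami}.

Our training argument follows the usual pattern of lazy training proofs
\cite{chizat19,lee,duhu}: geometric decay of the gradient keeps the parameters in a
ball on which the Jacobian is nearly constant. It is short here because it is run
on the filter coefficients, where the limiting Gram matrix is the identity.

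\section{Linear RNN and Convolutional Models}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a
matrix, and $\|\cdot\|_F$ is the Frobenius norm. A tuple of matrices is regarded as
the vector of all its entries.

\paragraph*{Linear RNNs}
The network has parameters $\theta=(W,F,C)$, with $W\in\Real^{n\times n}$,
$F\in\Real^{n\times n_x}$ and $C\in\Real^{n_y\times n}$. It sends
$\xb=(x_0,\ldots,x_{T-1})$ to $f_{\rm RNN}(\xb,\theta)=(y_0,\ldots,y_{T-1})$, where
\[
  h_{-1}=0,\qquad h_t=\frac{1}{\sqrt n}Wh_{t-1}+Fx_t,\qquad
  y_t=\frac{1}{\sqrt n}Ch_t .
\]
Unrolling the recursion gives
\begin{equation}\label{eq:impulse}
  y_t=\sum_{j=0}^tL_jx_{t-j},\qquad L_j=L_j(\theta):=n^{-(j+1)/2}\,CW^jF .
\end{equation}
We call $L=(L_0,\ldots,L_{T-1})$ the impulse response.

\paragraph*{Wide System Limit}
We let $n\to\infty$ with $T,n_x,n_y$ fixed. The initial parameter
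$\theta^0=(W_0,F_0,C_0)$ has independent centered Gaussian entries, with variances
$\nu_W,\nu_F,\nu_C>0$ in the three matrices respectively. We write
$L^0=L(\theta^0)$. Almost sure statements hold for any joint realization of the
networks of different widths.

\paragraph*{Scaled Convolutional Model}
For $0\le j<T$, set
\begin{equation}\label{eq:rho}
  \rho_j=\nu_C\bigl(j\nu_F\nu_W^{j-1}+\nu_W^j\bigr)+\nu_F\nu_W^j .
\end{equation}
The scaled convolutional model has parameters $z=(z_0,\ldots,z_{T-1})$, with
$z_j\in\Real^{n_y\times n_x}$, and output
\[
  f_{\rm conv}(\xb,z)_t=\sum_{j=0}^t\sqrt{\rho_j}\,z_jx_{t-j}.
\]
This is linear in $z$, so we write $f_{\rm conv}(\xb,z)=X_\xb z$. By
\eqref{eq:impulse}, the RNN is the same model after a change of parameters:
\begin{equation}\label{eq:factor}
  f_{\rm RNN}(\xb,\theta)=X_\xb\Phi(\theta),\qquad
  \Phi(\theta):=\bigl(L_j(\theta)/\sqrt{\rho_j}\bigr)_{0\le j<T}.
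\end{equation}
Let $J(\theta)$ be the Jacobian of $\Phi$. It has $Tn_xn_y$ rows at every width.

\section{NTKs of the Two Models}

\subsection{Background and the Convolutional Kernel}

The NTK of a model $f(\xb,\theta)$ is the matrix
$\partial_\theta f(\xb,\theta^0)\,\partial_\theta f(\xb',\theta^0)\tran$. For the
convolutional model it is $K(\xb,\xb')=X_\xb X_{\xb'}\tran$, whose $(t,s)$ block is
$\sum_{j\le\min(t,s)}\rho_j\inner{x_{t-j},x'_{s-j}}I_{n_y}$. In the notation of
\cite{emami},
\begin{equation}\label{eq:K}
  K(\xb,\xb')=\mathcal T(\xb)\tran D(\rho)\mathcal T(\xb')\otimes I_{n_y},
\end{equation}
where $D(\rho)=\mathrm{diag}(\rho_0I_{n_x},\ldots,\rho_{T-1}I_{n_x})$, and the
$(j,t)$ block of $\mathcal T(\xb)$ is $x_{t-j}$ for $j\le t$ and zero otherwise. By
\eqref{eq:factor}, the NTK of the RNN is
\begin{equation}\label{eq:Kn}
  K_n(\xb,\xb')=X_\xb\,J(\theta^0)J(\theta^0)\tran X_{\xb'}\tran .
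\end{equation}

\subsection{Kernel of the RNN}

In view of \eqref{eq:Kn}, we need the rows of $J$ to be nearly orthonormal. For
random scalars, vectors or matrices $Z_n$, write
\[
  Z_n=\Oc(a_n)\quad\text{if}\quad
  \sup_n\Exp\|Z_n/a_n\|^p<\infty\ \text{ for every }1\le p<\infty .
\]
A term $\err$ tends to zero almost surely and in mean
(Appendix~\ref{app:background}).

\begin{proposition}\label{prop:J}
The Jacobian of $\Phi$ has the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item $J(\theta^0)J(\theta^0)\tran=I+\err$.
\item For any random radius $R=\Oc(1)$,
$\ \sup_{\|\theta-\theta^0\|\le R}\|J(\theta)-J(\theta^0)\|=\err$.
\end{enumerate}
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:J}.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.3]{emami}}]\label{thm:ntk}
For any $\nu_W,\nu_F,\nu_C>0$, the following hold as $n\to\infty$.
\begin{enumerate}[label=\emph{(\alph*)}]
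\item The entries of $L^0$ converge jointly in distribution to independent centered
Gaussians, those of $L^0_j$ having variance $\nu_C\nu_F\nu_W^j$. Their second
moments converge as well.
\item For all inputs $\xb,\xb'$, we have $K_n(\xb,\xb')=K(\xb,\xb')+\err$. In
particular, the NTK of the RNN converges almost surely to \eqref{eq:K}.
\end{enumerate}
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:ntk}.
\end{proof}

\subsection{Equivalence During Training}

Fix training data $(\xb_i,\yb_i)$, $i=1,\ldots,N$. Stack the matrices $X_{\xb_i}$
into $X$ and the targets into $\yb$. We assume $X\ne0$, since otherwise neither
model moves. Run full-batch gradient descent with a common learning rate $\eta>0$
on the two least squares losses
\[
  \tfrac12\|X\Phi(\theta)-\yb\|^2\qquad\text{and}\qquad\tfrac12\|Xz-\yb\|^2,
\]
starting from $\theta^0$ and $z^0=\Phi(\theta^0)$. Denote the iterates by
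$\theta^\ell$ and $z^\ell$.

\begin{theorem}\label{thm:train}
If $\eta<2/\|X\|^2$, then $\Delta_n:=\sup_{\ell\ge0}\|\Phi(\theta^\ell)-z^\ell\|$
tends to zero almost surely, and $\sqrt n\,\Delta_n$ is bounded in probability as
$n\to\infty$. Hence, almost surely, for every input $\xb$,
\[
  \sup_{\ell\ge0}\|f_{\rm RNN}(\xb,\theta^\ell)-f_{\rm conv}(\xb,z^\ell)\|
  \le\|X_\xb\|\,\Delta_n\longrightarrow0 .
\]
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:train}.
\end{proof}

The kernel matrix of the training set is $XX\tran$. It has $NTn_y$ rows and rank at
most $Tn_xn_y$, so it is singular whenever $N>n_x$. This is why it matters that
Theorem~\ref{thm:train} has no hypothesis on its smallest eigenvalue.

\section{Implicit Bias of Linear RNNs}

Let $L^\ell=L(\theta^\ell)$ be the impulse response of the RNN after $\ell$ steps.
Let $\Gamma$ be the linear map that convolves an impulse response with each
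training input, as in \eqref{eq:impulse}. It depends only on the inputs, and
$Xz=\Gamma\bigl((\sqrt{\rho_j}z_j)_j\bigr)$.

\begin{theorem}[{cf.\ \cite[Theorem~4.1]{emami}}]\label{thm:bias}
At initialization,
\begin{equation}\label{eq:init}
  \lim_{n\to\infty}\Exp\|L_j^0\|_F^2=n_xn_y\nu_C\nu_F\nu_W^j .
\end{equation}
Let $B_1=2/(\|\Gamma\|^2\max_j\rho_j)$ and
$B_2=1+\|\Gamma\|\,\|\Gamma L^0-\yb\|=\Oc(1)$. If $\eta<B_1$, then almost surely,
for all sufficiently large $n$,
\begin{equation}\label{eq:bias}
  \|L_j^\ell-L_j^0\|_F\le B_2\,\rho_j\,\eta\,\ell
  \qquad\text{for all }\ell\ge0\text{ and }0\le j<T .
\end{equation}
For $\nu_W\le1$, the same holds with the following choices, which do not depend on
$\nu_W$:
\begin{equation}\label{eq:B}
  B_1=\frac{2}{\rho_{\max}\|\Gamma\|^2},\qquad
  B_2=1+\|\Gamma\|\,\|\yb\|+\|\Gamma\|^2\,\|\bar L\|=\Oc(1).
\end{equation}
Here $\rho_{\max}=\nu_C(T\nu_F+1)+\nu_F$, and $\bar L=L(\bar W,F_0,C_0)$ is formed
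from the standard Gaussian matrix $\bar W=W_0/\sqrt{\nu_W}$.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:bias}.
\end{proof}

In the stable range $\nu_W<1$ considered in \cite{emami}, we have
$\rho_j\le\rho_{\max}\nu_W^{j-1}$. The coefficient at lag $j$ thus starts at size
$\nu_W^{j/2}$, and the number of steps needed to move it by a fixed amount grows
exponentially in $j$.

The factor $B_2$ depends on the initial residual, as does the factor
$\|\Gamma\tran(\yb-\Gamma L^0)\|$ chosen in the proof in \cite{emami}. A
deterministic constant is available at any confidence level. Indeed, by Markov's
inequality, \eqref{eq:bias} holds with probability at least $1-\delta-o(1)$ when
$B_2$ is replaced by $\delta^{-1}\sup_n\Exp B_2$. For the choice \eqref{eq:B}, this
number is again free of $\nu_W$. The dependence on $\delta$ cannot be removed. For
$T=N=n_x=n_y=1$, input $1$ and target $0$, Theorems~\ref{thm:ntk}
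and~\ref{thm:train} show that $(L_0^1-L_0^0)/(\rho_0\eta)=-L^0_0+o(1)$ has a
non-degenerate Gaussian limit.

\section{Conclusion}

The equivalence between wide linear RNNs and scaled convolutions comes from one
property of the parametrization. The gradients of the impulse response entries are
asymptotically orthogonal, with squared length $\rho_j$ at lag $j$. The three terms
of $\rho_j$ are the contributions of $W$, $F$ and $C$. Resampling one column is
enough to prove this property, and the kernel limit, the training dynamics and the
bias toward short memory all follow from it.

\appendix

\section{Background on Moment Bounds}\label{app:background}

Whether $Z_n=\Oc(a_n)$ depends only on the law of each $Z_n$. By the inequalities
of Minkowski and Cauchy--Schwarz,
\[
  \Oc(a_n)+\Oc(a_n)=\Oc(a_n),\qquad \Oc(a_n)\,\Oc(b_n)=\Oc(a_nb_n),
\]
with no independence required. If $Z_n=\err$, then $\Exp\|Z_n\|\to0$. Also
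$\Exp\sum_n\|Z_n\|^4<\infty$, so $Z_n\to0$ almost surely.

Let $A\in\Real^{n\times n}$ and $\xi\in\Real^n$ have i.i.d.\ $\Norm(0,1/n)$
entries. We use three standard facts.
\begin{enumerate}[label=(G\arabic*)]
\item $\|A\|=\Oc(1)$. This follows from the bound
$\Prob(\|A\|>2+t)\le2e^{-nt^2/2}$, valid for all $t\ge0$
\cite[Corollary~5.35]{vershynin}.
\item $\|\xi\|^2=1+\err$, since $\|\xi\|^2$ is an average of $n$ i.i.d.\ variables
with mean one and finite moments of all orders.
\item If the vector $w=\Oc(1)$ is independent of $\xi$, then $\inner{w,\xi}=\err$.
Indeed, given $w$, this inner product is $\Norm(0,\|w\|^2/n)$.
\end{enumerate}

\section{Proofs}

Let $e_a,e_b$ denote standard basis vectors. For $\theta=(W,F,C)$ and $0\le j<T$,
define
\[
  u_{jb}=\Bigl(\frac{W}{\sqrt n}\Bigr)^{j}\frac{F}{\sqrt n}\,e_b,\qquad
  v_{ja}=\Bigl(\frac{W\tran}{\sqrt n}\Bigr)^{j}\frac{C\tran}{\sqrt n}\,e_a
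  \qquad(1\le b\le n_x,\ 1\le a\le n_y).
\]
We apply Lemma~\ref{lem:orbit}, proved in Appendix~\ref{app:orbit}, twice: to
$W_0/\sqrt{n\nu_W}$ with the columns of $F_0/\sqrt{n\nu_F}$, and to
$W_0\tran/\sqrt{n\nu_W}$ with the columns of $C_0\tran/\sqrt{n\nu_C}$. This gives,
at $\theta=\theta^0$,
\begin{equation}\label{eq:gram}
\begin{aligned}
  \inner{u_{jb},u_{kb'}}&=\nu_F\nu_W^j\,\delta_{jk}\delta_{bb'}+\err,\\
  \inner{v_{ja},v_{ka'}}&=\nu_C\nu_W^j\,\delta_{jk}\delta_{aa'}+\err .
\end{aligned}
\end{equation}
Nothing more about the joint law of the two families will be needed.

\subsection{Proof of Proposition~\ref{prop:J}}\label{app:J}

By \eqref{eq:impulse} and the product rule,
\begin{equation}\label{eq:grad}
  \nabla_W(L_j)_{ab}=\sum_{r+s=j-1}v_{ra}u_{sb}\tran,\qquad
  \nabla_F(L_j)_{ab}=v_{ja}e_b\tran,\qquad
  \nabla_C(L_j)_{ab}=e_au_{jb}\tran,
\end{equation}
where $r,s\ge0$ and the sum is empty for $j=0$. The Frobenius inner product of
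$vu\tran$ and $v'(u')\tran$ is $\inner{v,v'}\inner{u,u'}$. Therefore
$\inner{\nabla_\theta(L_j)_{ab},\nabla_\theta(L_k)_{a'b'}}$ equals
\[
  \sum_{\substack{r+s=j-1\\ r'+s'=k-1}}
  \inner{v_{ra},v_{r'a'}}\inner{u_{sb},u_{s'b'}}
  +\delta_{bb'}\inner{v_{ja},v_{ka'}}+\delta_{aa'}\inner{u_{jb},u_{kb'}} .
\]
Now take $\theta=\theta^0$ and insert \eqref{eq:gram}. A term of the sum is $\err$
unless $r=r'$ and $s=s'$. This forces $j=k$ and leaves $j$ terms. The total is
\[
  \delta_{jk}\delta_{aa'}\delta_{bb'}
  \bigl(j\nu_C\nu_F\nu_W^{j-1}+\nu_C\nu_W^j+\nu_F\nu_W^j\bigr)+\err .
\]
The bracket is $\rho_j$, and dividing by $\sqrt{\rho_j\rho_k}$ gives (a).

For (b), let $M=1+(\|W_0\|+\|F_0\|+\|C_0\|+R)/\sqrt n$, which is $\Oc(1)$ by (G1)
and (G2). Suppose $\|\theta-\theta^0\|\le R$. Each of $W/\sqrt n$, $F/\sqrt n$ and
$C/\sqrt n$ then has operator norm at most $M$ and is within $R/\sqrt n$ of its
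initial value. Changing one factor at a time, we see that every $u_{jb}$ and
$v_{ja}$ has norm at most $M^T$ and is within $TM^{T-1}R/\sqrt n$ of its initial
value. By \eqref{eq:grad} and the identity $\|vu\tran\|_F=\|v\|\|u\|$, each row of
$J$ changes by $\err$, uniformly over the ball. The number of rows is fixed, so (b)
follows. \qed

\subsection{Proof of Theorem~\ref{thm:ntk}}\label{app:ntk}

Part (b) is \eqref{eq:Kn} combined with Proposition~\ref{prop:J}(a).

For (a), note that $(L_j^0)_{ab}=e_a\tran C_0u_{jb}$, where $C_0$ is independent of
the vectors $u_{jb}$. Given these vectors, $L^0$ is therefore a centered Gaussian
vector whose covariance matrix $\Sigma_n$ has entries
$\nu_C\delta_{aa'}\inner{u_{jb},u_{kb'}}$. By \eqref{eq:gram},
$\Sigma_n=\Sigma+\err$, where $\Sigma$ is diagonal with entries
$\nu_C\nu_F\nu_W^j$. For every fixed vector $\omega$, bounded convergence gives
\[
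  \Exp e^{i\inner{\omega,L^0}}=\Exp e^{-\omega\tran\Sigma_n\omega/2}
  \longrightarrow e^{-\omega\tran\Sigma\omega/2}.
\]
This is the convergence in distribution, and $\Exp\Sigma_n\to\Sigma$ is the
convergence of second moments. We also record that $L^0=\Oc(1)$, by (G3). \qed

\subsection{Proof of Theorem~\ref{thm:train}}\label{app:train}

\paragraph*{One Step of Gradient Descent}
Put $H=X\tran X$, $\phi^\ell=\Phi(\theta^\ell)$ and
$g^\ell=X\tran(X\phi^\ell-\yb)$. The RNN update is
$\theta^{\ell+1}=\theta^\ell-\eta J(\theta^\ell)\tran g^\ell$. Integrating $J$
along this step gives
\[
  \phi^{\ell+1}=\phi^\ell-\eta(I+E_\ell)g^\ell,\qquad
  E_\ell:=\int_0^1J\bigl((1-s)\theta^\ell+s\theta^{\ell+1}\bigr)
  J(\theta^\ell)\tran\,ds-I .
\]
Since $z^{\ell+1}=z^\ell-\eta X\tran(Xz^\ell-\yb)$, it follows that
\begin{align}
  g^{\ell+1}&=(I-\eta H)g^\ell-\eta HE_\ell g^\ell,\label{eq:g}\\
  \phi^{\ell+1}-z^{\ell+1}&=(I-\eta H)(\phi^\ell-z^\ell)-\eta E_\ell g^\ell .
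  \label{eq:diff}
\end{align}
The eigenvalues of $\eta H$ lie in $[0,2)$, so $\|I-\eta H\|\le1$. Every $g^\ell$
lies in the range of $X\tran$, which is spanned by the eigenvectors of $H$ with
positive eigenvalues. On that subspace, $I-\eta H$ has norm $1-2\gamma$ for some
$\gamma\in(0,\tfrac12]$ that does not depend on $n$.

\paragraph*{Summing the Steps}
Let $\mathcal B$ be the closed ball about $\theta^0$ of radius
$R=2\eta\|g^0\|/\gamma$. Since $L^0=\Oc(1)$, we have $R=\Oc(1)$, and
Proposition~\ref{prop:J} gives
\[
  \varepsilon:=\sup_{\theta,\theta'\in\mathcal B}
  \|J(\theta)J(\theta')\tran-I\|=\err .
\]
Almost surely, $\varepsilon\le\gamma/2$ for all large $n$. Assume this inequality,
which also implies $\|J\|\le2$ on $\mathcal B$. We claim that, for all $\ell$,
\[
  \theta^\ell\in\mathcal B\qquad\text{and}\qquad
  \|g^\ell\|\le(1-\gamma)^\ell\|g^0\| .
\]
This is clear for $\ell=0$. If it holds up to $\ell$, then
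$\|\theta^{\ell+1}-\theta^0\|\le2\eta\sum_{k\le\ell}\|g^k\|\le R$. Thus
$\theta^{\ell+1}\in\mathcal B$, and $\|E_\ell\|\le\varepsilon$ because $\mathcal B$
is convex. Now \eqref{eq:g} gives
$\|g^{\ell+1}\|\le(1-2\gamma+2\varepsilon)\|g^\ell\|\le(1-\gamma)\|g^\ell\|$,
which proves the claim.

Finally, \eqref{eq:diff} and $\phi^0=z^0$ yield
\[
  \Delta_n\le\eta\varepsilon\sum_{k\ge0}\|g^k\|\le\varepsilon R/2 .
\]
This holds almost surely for all large $n$, and $\varepsilon R=\err$. Both
assertions about $\Delta_n$ follow. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

The limit \eqref{eq:init} is contained in Theorem~\ref{thm:ntk}(a).

For \eqref{eq:bias}, we first bound the convolutional model, as in \cite{emami}.
Since $\|X\|^2\le\|\Gamma\|^2\max_j\rho_j$, the condition $\eta<B_1$ implies
$\eta<2/\|X\|^2$. The residual $r^\ell=Xz^\ell-\yb$ satisfies
$r^{\ell+1}=(I-\eta XX\tran)r^\ell$, so
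$\|r^\ell\|\le\|r^0\|=\|\Gamma L^0-\yb\|$. The update of block $j$ is
$z_j^{\ell+1}=z_j^\ell-\eta\sqrt{\rho_j}\,(\Gamma\tran r^\ell)_j$. Summing over the
steps,
\[
  \|\sqrt{\rho_j}\,z_j^\ell-L_j^0\|_F\le\rho_j\,\eta\,\ell\,\|\Gamma\|\,\|r^0\| .
\]
By Theorem~\ref{thm:train}, almost surely for all large $n$,
\[
  \|L_j^\ell-\sqrt{\rho_j}\,z_j^\ell\|_F\le\sqrt{\rho_j}\,\Delta_n\le\rho_j\eta
  \qquad\text{for all }j\text{ and }\ell .
\]
Adding the two bounds proves \eqref{eq:bias} for $\ell\ge1$. The case $\ell=0$ is
trivial.

If $\nu_W\le1$, then $\max_j\rho_j\le\rho_{\max}$. Also $\|L^0\|\le\|\bar L\|$,
because $L_j^0=\nu_W^{j/2}\bar L_j$. Passing to \eqref{eq:B} therefore only
decreases $B_1$ and increases $B_2$. Lastly, $\bar L=\Oc(1)$, since it is the
initial impulse response for $\nu_W=1$. \qed

\section{Powers of a Gaussian Matrix}\label{app:orbit}

The following lemma uses only the facts in Appendix~\ref{app:background}.

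\begin{lemma}\label{lem:orbit}
Let $A\in\Real^{n\times n}$ and $\xi_1,\ldots,\xi_d\in\Real^n$ be independent, with
i.i.d.\ $\Norm(0,1/n)$ entries. For all fixed $j,k\ge0$ and $1\le a,b\le d$,
\[
  \inner{A^j\xi_a,A^k\xi_b}=\delta_{jk}\delta_{ab}+\err .
\]
\end{lemma}

\begin{proof}
For $a\ne b$, apply (G3) to $\xi_b$ and $w=(A\tran)^kA^j\xi_a$.

For $a=b$, let $(\At,\xi)$ have the law of $(A,\xi_a)$. Let $e$ be the first basis
vector, and set $m_{jk}=\inner{A^je,A^ke}$. Choose an orthogonal matrix $Q$,
depending only on $\xi$, with $\xi=\|\xi\|Qe$. By rotation invariance,
$Q\tran\At Q$ has the law of $A$. Hence
\begin{equation}\label{eq:rotate}
  \inner{\At^j\xi,\At^k\xi}=\|\xi\|^2\,m'_{jk},
  \qquad\text{where $m'_{jk}$ has the law of $m_{jk}$.}
\end{equation}
By (G2), it suffices to prove that $m_{jk}=\delta_{jk}+\err$.

This statement concerns only the law of $A$. We may therefore construct $A$ from
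$\At$ by replacing the first column with $\xi$:
\[
  A=\At+(\xi-\At e)\,e\tran .
\]
Since $\xi$ is independent of $\At$, (G3) gives
$\inner{e,\At^j\xi}=\inner{(\At\tran)^je,\xi}=\err$. Consequently,
\[
  A\,\At^j\xi=\At^{j+1}\xi+(\xi-\At e)\inner{e,\At^j\xi}=\At^{j+1}\xi+\err .
\]
Starting from $Ae=\xi$ and using (G1), we obtain $A^{j+1}e=\At^j\xi+\err$ for every
$j\ge0$. Taking inner products and using \eqref{eq:rotate},
\begin{align*}
  m_{0,k+1}=m_{k+1,0}&=\inner{e,\At^k\xi}+\err=\err,\\
  m_{j+1,k+1}&=\inner{\At^j\xi,\At^k\xi}+\err=\|\xi\|^2\,m'_{jk}+\err .
\end{align*}
Together with $m_{00}=1$, the first line settles the case $\min(j,k)=0$. The second
line and (G2) carry the statement from $(j,k)$ to $(j+1,k+1)$.
\end{proof}

\end{document}
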